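\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,tabularx}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\B}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dual}{\textup{\textsc{Dual}}}
\newcommand{\DualEnum}{\textup{\textsc{DualEnum}}}

\begin{document}

\title{A dichotomy for dualization in set systems\\ given by constraints with hidden variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

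\begin{abstract}
Dualization is known to be quasi-polynomial in lattices given by implications with premises of size one, and co{\sf NP}-complete for premises of size two.
We show that this gap extends to a dichotomy for all finite constraint languages with constants, over any finite domain.
The poset is the family of sets obtained from the solutions of a system of constraints by keeping some two-valued variables and hiding the others.
Dualization takes time $N^{O(\log N)}$ if the language has a weak near-unanimity polymorphism and, for each range of the visible variables, a polymorphism that is near-unanimity on that range.
It is co{\sf NP}-complete otherwise.
The algorithm also solves dualization in time $N^{O(c\log N)}$ in convex geometries of Carath\'eodory number~$c$.
For implicational bases that follow a fixed finite list of typed rules, we obtain a dichotomy without hidden variables.

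\vskip5pt\noindent{\bf Keywords:} lattice dualization, implicational base, constraint satisfaction, near-unanimity, convex geometry.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many enumeration tasks in databases, logic and learning come down to computing the minimal sets that satisfy a monotone property from the maximal sets that do not~\cite{EMG08}.
This task is called dualization.
When all subsets of the ground set are allowed, the algorithm of Fredman and Khachiyan performs it in output quasi-polynomial time~\cite{FK96}.
Kobayashi, Kurita and Wasa recently ruled out output-polynomial time under the Exponential Time Hypothesis (ETH)~\cite{KKW26}.
Quasi-polynomial time is thus the natural meaning of tractability here.

Often, only the sets that obey some constraints are allowed.
If these are implications $A\rightarrow b$, the allowed sets form a lattice, and Babin and Kuznetsov proved that testing duality becomes co{\sf NP}-complete~\cite{BK17}.
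Defrain and Nourine obtained the same conclusion for premises of size two, and asked about distributive lattices, acyclic bases and convex geometries~\cite{DN20}.
Elbassioni then gave a quasi-polynomial algorithm for premises of size one, that is, for distributive lattices~\cite{Elb22}.
Hence dualization remains tractable under the constraint $x\rightarrow y$, and not under $xy\rightarrow z$.
This raises the question of which constraints keep it tractable.

We answer this question in the framework that Schaefer~\cite{Sch78}, Bulatov~\cite{Bul17} and Zhuk~\cite{Zhu20} used for satisfiability.
A finite set $\Gamma$ of relations over a finite domain is fixed, and an instance is a conjunction of constraints from $\Gamma$.
Some variables are \emph{visible}.
Each of them ranges over a two-element set, its \emph{type}, and tells whether an element belongs to a set.
The other variables are \emph{hidden} and range over the whole domain.
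The solutions then describe a family of sets, which we order by inclusion.
We write $\Dual(\Gamma)$ and $\DualEnum(\Gamma)$ for the decision and generation versions of dualization in these posets; see Section~\ref{sec:prelim} for the definitions.
Throughout, $N$ is the size of the input, plus that of the output for generation problems.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite constraint language over a finite domain, containing equality, the constants and its types.
Suppose that
\begin{enumerate}
\item[(i)] $\Gamma$ has a weak near-unanimity polymorphism, and
\item[(ii)] for every type $T$, some polymorphism of $\Gamma$ is near-unanimity on $T$.
\end{enumerate}
Then $\Dual(\Gamma)$ and $\DualEnum(\Gamma)$ can be solved in time $N^{O(\log N)}$.
If (i) or (ii) fails, then $\Dual(\Gamma)$ is co{\sf NP}-complete.
\end{theorem}

Condition (i) is the one under which satisfiability is polynomial, and (ii) is the additional price of dualization.
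On the domain $\{0,1\}$, it follows from Post's lattice~\cite{Pos41,CKZ08} that the tractable languages are those expressible by 2-clauses, those expressible by unit clauses, implications $x\rightarrow y$ and negative clauses, and the analogues of the latter with positive clauses.
Linear equations modulo two are hard, although their minimal and maximal solutions can be enumerated in incremental polynomial time~\cite{KBE05}.
As the empty conjunction gives the Boolean lattice, no language is polynomial under ETH.

For the algorithm we show that, under (ii), complementing some variables turns the family into a convex geometry, up to repeated or constant elements and a missing upper part.
We then dualize in these structures.
With no variable complemented, this gives a positive result on the convex geometries asked about in~\cite{DN20}.

\begin{theorem}\label{thm:convex}
Given $c\geq 1$ and a convex geometry of Carath\'eodory number at most~$c$, represented by an implicational base or by any closure operator computable in polynomial time, \Dual{} and \DualEnum{} can be solved in time $N^{O(c\log N)}$.
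\end{theorem}

The case $c=1$ is that of distributive lattices, for which~\cite{Elb22} has the better exponent $o(\log N)$.
The theorem also covers the convex subsets of a poset ($c=2$) and those of a finite set of rational points in $\mathbb{R}^d$ ($c=d+1$).

The reductions behind Theorem~\ref{thm:main} use hidden variables.
For implicational bases we can do without them.
A \emph{template} is a finite list of rules $t_1\cdots t_r\rightarrow t$, with $r\geq1$, where the symbols are types and may repeat.
A base \emph{follows} the template if its elements can be given types so that every implication becomes a rule.
The \emph{graph} of the template has an arc from $t_i$ to $t$ for every rule and every $i$, and this arc is \emph{thick} if $r\geq 2$.

\begin{theorem}\label{thm:template}
Fix a template, and consider the lattices given by implicational bases that follow it.
If no directed cycle or loop of its graph contains a thick arc, then \Dual{} and \DualEnum{} can be solved in time $N^{O(\log N)}$.
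Otherwise \Dual{} is co{\sf NP}-complete, even for acyclic bases.
\end{theorem}

Neither hypothesis of Theorem~\ref{thm:convex} suffices alone.
Acyclic bases define convex geometries, while the hard instances of~\cite{DN20} have Carath\'eodory number at most three.

Section~\ref{sec:prelim} contains the definitions and the results we quote.
The negative part of Theorem~\ref{thm:main} is proved in Section~\ref{sec:hard}, Theorem~\ref{thm:convex} in Section~\ref{sec:convex}, and the positive part of Theorem~\ref{thm:main} in Section~\ref{sec:nu}.
Section~\ref{sec:template} deals with templates, and Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

Ground sets and domains are finite.
We write $[k]=\{1,\dots,k\}$, and $\sd$ for the symmetric difference.
For $\F\subseteq 2^X$ and $H\subseteq X$ we put $\F\sd H=\{S\sd H\mid S\in\F\}$.
Families are ordered by inclusion.
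For $\B\subseteq\F$, we denote by ${\downarrow}\B$ the members of $\F$ contained in a member of $\B$, and by ${\uparrow}\B$ those containing one.

\begin{definition}
Two possibly empty antichains $\B^+,\B^-$ of $\F$ are \emph{dual} if ${\downarrow}\B^+$ and ${\uparrow}\B^-$ are disjoint and their union is $\F$.
A member of $\F$ outside this union is \emph{uncovered}.
\end{definition}

Disjointness means that no $A\in\B^-$ is contained in a set $B\in\B^+$, which is easy to test.
The difficulty is to find an uncovered set.
The unique antichain dual to $\B^+$ consists of the minimal members of $\F\setminus{\downarrow}\B^+$.
The \emph{reverse} of an instance is obtained by complementing all sets and exchanging the two antichains.
Its uncovered sets are the complements of the original ones.

A \emph{language} $\Gamma$ is a finite set of relations over a domain $D$, together with a nonempty finite list of \emph{types}.
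A type is a two-element subset $T$ of $D$ whose elements are named $0_T$ and $1_T$.
We always assume that $\Gamma$ contains equality, the \emph{constants} $\{d\}$ for $d\in D$, and every type as a unary relation.
A \emph{$\Gamma$-formula} $\Phi$ is a conjunction of constraints $\varrho(v_1,\dots,v_r)$, $\varrho\in\Gamma$, on a set $X$ of visible variables and a set of hidden variables.
Each $x\in X$ has a type $T(x)$ and must take its value there.
We put
\[
\F(\Phi)=\bigl\{\{x\in X\mid \sigma(x)=1_{T(x)}\}\ \bigm|\ \sigma\text{ is a solution of }\Phi\bigr\}.
\]
The problems we study are the following.

\medskip\noindent
\begin{tabularx}{\textwidth}{@{\hspace{\parindent}}lX}
\multicolumn{2}{@{\hspace{\parindent}}l}{Dualization under Constraints ($\Dual(\Gamma)$)}\\
\textbf{Input:} & A $\Gamma$-formula $\Phi$ and two antichains $\B^+,\B^-$ of $\F(\Phi)$.\\
\textbf{Question:} & Are the two antichains dual in $\F(\Phi)$?
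\end{tabularx}

\medskip\noindent
\begin{tabularx}{\textwidth}{@{\hspace{\parindent}}lX}
\multicolumn{2}{@{\hspace{\parindent}}l}{Generation version ($\DualEnum(\Gamma)$)}\\
\textbf{Input:} & A $\Gamma$-formula $\Phi$ and an antichain $\B^+$ of $\F(\Phi)$.\\
\textbf{Output:~~} & The antichain dual to $\B^+$ in $\F(\Phi)$.
\end{tabularx}

\medskip\noindent
Each set of the input comes with a solution that realizes it, so that the input can be checked.
Then $\Dual(\Gamma)$ is in co{\sf NP}: a certificate is a pair $A\subseteq B$, or a solution that realizes an uncovered set.
We write \Dual{} and \DualEnum{} when the family is given in another way.

An operation $f\colon D^k\to D$ \emph{preserves} a relation if applying it coordinatewise to $k$ tuples of the relation gives a tuple of the relation.
It is a \emph{polymorphism} of $\Gamma$ if it preserves all relations of $\Gamma$.
By our assumptions, polymorphisms preserve the types and are \emph{idempotent}: $f(x,\dots,x)=x$.
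An idempotent operation of arity $k\geq2$ is \emph{weak near-unanimity} if
\[
f(y,x,\dots,x)=f(x,y,x,\dots,x)=\dots=f(x,\dots,x,y)
\]
for all $x,y\in D$.
An operation is \emph{near-unanimity on $T$} if $k\geq 3$ and these $k$ values equal $x$ for all $x,y\in T$.
For $f$ of arity $k$ and $g$ of arity $l$, we denote by $f*g$ the operation of arity $kl$ that applies $g$ to $k$ disjoint blocks of arguments, and $f$ to the results.
A relation is \emph{definable} if it is a projection of the set of solutions of a $\Gamma$-formula.
We use four known results.

\begin{theorem}[\cite{Gei68,BKKR69}]\label{thm:galois}
A nonempty relation over $D$ is definable if and only if every polymorphism of $\Gamma$ preserves it.
\end{theorem}

\begin{theorem}[\cite{Bul17,Zhu20,BJK05,MM08}]\label{thm:csp}
Satisfiability of $\Gamma$-formulas is polynomial if $\Gamma$ has a weak near-unanimity polymorphism, and {\sf NP}-complete otherwise.
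\end{theorem}

In the polynomial case a solution can also be found, by fixing the variables one at a time with constants.

\begin{theorem}[Barto and Bul\'in~\cite{BB17}]\label{thm:bb}
Consider finitely many relations over a finite set $E$, whose polymorphisms are all idempotent, and a nonempty set $E_0\subseteq E$ that they preserve.
Suppose that there are ternary polymorphisms $t_1,\dots,t_r$ with $t_i(E_0,E,E_0)\subseteq E_0$ and
\[
t_1(x,x,y)=x,\qquad t_i(x,y,y)=t_{i+1}(x,x,y)\ \ (i<r),\qquad t_r(x,y,y)=y
\]
for all $x,y\in E$.
Then some polymorphism maps into $E_0$ every tuple that has at most one entry outside $E_0$.
\end{theorem}

\begin{theorem}[Post~\cite{Pos41}]\label{thm:post}
Consider a set of idempotent operations on $\{0,1\}$ that contains the projections and is closed under composition.
If one of them is not monotone, then the set contains $x\vee(y\wedge\neg z)$, or $x\wedge(y\vee\neg z)$, or $x\oplus y\oplus z$.
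\end{theorem}

We end with closure systems.
An \emph{implicational base} $(X,\Sigma)$ is a set of implications $A\rightarrow b$ with $A\subseteq X$ and $b\in X$.
A set is \emph{closed} if it contains $b$ whenever it contains $A$, and the lattice given by the base is the family $\CC_\Sigma$ of closed sets.
The base is \emph{acyclic} if the arcs from the elements of the premises to their conclusions form no directed cycle.

More generally, let $\CC\subseteq 2^X$ be nonempty and closed under pairwise intersection.
A set $G\subseteq X$ is \emph{consistent} if some member of $\CC$ contains it, and then $\phi(G)$ denotes the least such member.
The \emph{Carath\'eodory number} of $\CC$ is at most $c$ if
\begin{itemize}
\item every inconsistent set has an inconsistent subset of size at most $c$, and
\item if $G$ is consistent and $z\in\phi(G)$, then $z\in\phi(G')$ for some $G'\subseteq G$ with $|G'|\leq c$.
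\end{itemize}
The first condition is void when $X\in\CC$.
Two elements are \emph{twins} if they belong to the same members of $\CC$, and $\langle x\rangle$ denotes the class of twins of $x$.

\begin{definition}
A nonempty family $\CC$ is \emph{convex} if it is closed under intersection and, for all $C\subsetneq C'$ in $\CC$, there is $z\in C'\setminus C$ such that $C\cup\langle z\rangle\in\CC$.
\end{definition}

The \emph{convex geometries}~\cite{EJ85} are the convex families that contain $\emptyset$ and $X$ and have no two distinct twins.

\section{Languages without near-unanimity}\label{sec:hard}

We show that a language violating (ii) expresses either all monotone formulas, possibly after reversal, or all linear systems modulo two.
We first prove that both are hard.
A \emph{monotone formula} is built from variables with binary $\wedge$ and $\vee$, and its \emph{true sets} are the sets of variables that satisfy it.
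The first reduction is essentially that of Gurvich and Khachiyan~\cite{GK99}.

\begin{lemma}\label{lem:monotone}
\Dual{} is co{\sf NP}-hard in the family of true sets of a given monotone formula.
\end{lemma}

\begin{proof}
Let $\chi$ be a CNF, and regard its literals $u_1,\bar u_1,\dots,u_n,\bar u_n$ as unrelated variables.
Take the formula $\chi\vee\bigvee_i(u_i\wedge\bar u_i)$, with $\B^+=\emptyset$ and $\B^-=\{\{u_i,\bar u_i\}\mid i\in[n]\}$.
The uncovered sets are the sets of literals that contain no opposite pair and meet every clause.
One exists if and only if $\chi$ is satisfiable.
\end{proof}

For linear systems both antichains are needed.
The idea is to tag each member of $\B^-$ with its own hyperplane, so that a set with an incomplete tag can contain at most one of them.

\begin{lemma}\label{lem:affine}
\Dual{} is co{\sf NP}-hard in the family of supports of the solutions of a given linear system over $\mathbb{F}_2$.
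\end{lemma}

\begin{proof}
We reduce from \textsc{3-Coloring}.
Let $(V,E)$ be a graph with at least one edge, and let $Z=\mathbb{F}_2^r$, where $r$ is minimum with $2^r>3|E|$.
Assign to the pairs $\kappa=(e,\gamma)\in E\times[3]$ distinct hyperplanes $Z_\kappa$ of $Z$ through the origin $\mathbf 0$.
Let $\K$ be the family of the disjoint unions $U\cup W$ such that
\begin{itemize}
\item $U$ is $\emptyset$, $Z$, or an affine hyperplane of $Z$, and
\item $W\subseteq[3]$, and $|W|$ is odd if and only if $\mathbf 0\in U$.
\end{itemize}
The sets $U$ are the supports of the affine functions on $Z$.
Hence $\K$ is a vector space under $\sd$.
It has $2^{r+3}=O(|E|)$ members, including $\top=Z\cup[3]$.
Let $X=V\times\top$.
We view a set $S\subseteq X$ as the tuple of its \emph{blocks} $S_i\subseteq\top$, $i\in V$, and put $\F=\K^V$.
Gaussian elimination gives a linear system for $\F$.

For $\kappa=(e,\gamma)$, let $A^\kappa\in\F$ have blocks
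\[
A^\kappa_i=Z_\kappa\cup\{\gamma\}\ \text{ if } i\in e,\qquad A^\kappa_i=Z\setminus Z_\kappa\ \text{ otherwise.}
\]
As distinct affine hyperplanes are incomparable, these sets form an antichain $\B^-$.
Call $B\in\F$ \emph{special} if it contains no $A^\kappa$, at most two of its blocks differ from $\top$, and one of its blocks does not contain $Z$.
Special sets can be listed in polynomial time.
Let $\B^+$ consist of the maximal ones.
By construction ${\downarrow}\B^+$ and ${\uparrow}\B^-$ are disjoint.

Let $S\in\F$ contain no $A^\kappa$.
We claim that $S\in{\downarrow}\B^+$ if and only if $Z\not\subseteq S_i$ for some~$i$.
The condition is clearly necessary.
Suppose that it holds.
Then $S_i\cap Z$ is empty or is an affine hyperplane, so $A^\kappa_i\subseteq S_i$ for at most one $\kappa$.
If there is such a $\kappa$, choose $j$ with $A^\kappa_j\not\subseteq S_j$; otherwise put $j=i$.
Replacing all blocks other than $S_i$ and $S_j$ by $\top$ gives a special set containing $S$, which proves the claim.

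The uncovered sets are therefore the tuples $(Z\cup W_i)_{i\in V}$ in which every $|W_i|$ is odd and $W_i\cap W_j=\emptyset$ for all $ij\in E$.
Choosing one color in each $W_i$ gives a proper coloring, and a proper coloring gives such a tuple.
Hence the antichains are dual if and only if the graph is not 3-colorable.
\end{proof}

Let $T=\{0,1\}$ be a type.
We say that $a\in T$ is \emph{absorbing} if some polymorphism returns $a$ on every tuple over $T$ with at most one entry different from $a$.
In the next two lemmas we assume that $0$ is not absorbing.
We identify a binary polymorphism with its table, a tuple of $|D|^2$ elements, and denote the two binary projections by $\pi_1,\pi_2$.
Following a standard construction (see~\cite{KKMM18}), let
\[
R=\bigl\{\bigl(t(x,x,y),\ t(0,1,0),\ t(x,y,y)\bigr)\ \bigm|\ t\text{ is a ternary polymorphism}\bigr\}.
\]
The first and last entries are binary polymorphisms in $x,y$, and the middle one lies in~$T$.
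We say that $q$ is \emph{reachable} from $p$ if there is a sequence $p=p_0,\dots,p_r=q$ with $(p_{i-1},0,p_i)\in R$ for all $i\in[r]$.

\begin{lemma}\label{lem:gadget}
The relation $R$ is definable.
It contains $(\pi_1,0,\pi_1)$, $(\pi_2,0,\pi_2)$ and $(\pi_1,1,\pi_2)$, and $\pi_2$ is not reachable from $\pi_1$.
\end{lemma}

\begin{proof}
The tables of the ternary polymorphisms are the solutions of a $\Gamma$-formula with one variable per element of $D^3$, and $R$ consists of entries of these tables.
So it is definable.
The three triples come from the three ternary projections.

Suppose that $\pi_2$ is reachable from $\pi_1$.
This gives polymorphisms $t_1,\dots,t_r$ that satisfy the equations of Theorem~\ref{thm:bb} on $D$, with $t_i(0,1,0)=t_i(0,0,0)=0$.
We apply that theorem to $E=D\times T$ and $E_0=D\times\{0\}$, with the following relations.
For each $\varrho\in\Gamma$, take the tuples over $E$ whose first components form a tuple of $\varrho$.
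Take also $J=\{((d,a),(d',a'))\in E^2\mid a=d'\}$.

Every polymorphism of $\Gamma$, acting componentwise on $E$, preserves these relations.
Conversely, let $g$ preserve them.
As $\Gamma$ contains equality, the first component of $g((d_1,a_1),\dots,(d_k,a_k))$ is a function $f(d_1,\dots,d_k)$, and $f$ is a polymorphism of $\Gamma$.
Applying $g$ to the pairs $((d_i,a_i),(a_i,0))\in J$ shows that the second component is $f(a_1,\dots,a_k)$.
So the polymorphisms on $E$ are exactly those of $\Gamma$ acting componentwise.
They are idempotent and preserve $E_0$, and $t_i(E_0,E,E_0)\subseteq E_0$.
The polymorphism given by Theorem~\ref{thm:bb} then shows that $0$ is absorbing, a contradiction.
\end{proof}

We now compose copies of $R$ in series and in parallel.
A formula is \emph{read-once} if no variable occurs twice in it.

\begin{lemma}\label{lem:sandwich}
Given a read-once monotone formula $\psi$, one can build in polynomial time a $\Gamma$-formula whose visible variables are those of $\psi$, all of type $T$, and whose family $\Q_\psi$ contains all minimal true sets of $\psi$ and only true sets of $\psi$.
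\end{lemma}

\begin{proof}
Let $p,q,s$ denote tuples of $|D|^2$ hidden variables, with $s$ new at each use.
Define
\begin{align*}
\Phi_x(p,q)&=R(p,x,q),\\
\Phi_{\alpha\wedge\beta}(p,q)&=\Phi_\alpha(p,q)\wedge\Phi_\beta(p,q),\\
\Phi_{\alpha\vee\beta}(p,q)&=\exists s\ \Phi_\alpha(p,s)\wedge\Phi_\beta(s,q).
\end{align*}
The required formula is $\Phi_\psi(\pi_1,\pi_2)$, where the two tuples are fixed by constants.

By induction, the empty set satisfies $\Phi_\psi(\pi_1,\pi_1)$ and $\Phi_\psi(\pi_2,\pi_2)$.
A second induction shows that every minimal true set satisfies $\Phi_\psi(\pi_1,\pi_2)$.
Indeed, a minimal true set of $\alpha\wedge\beta$ is the union of one of $\alpha$ and one of $\beta$.
A minimal true set of $\alpha\vee\beta$ is either one of $\alpha$, and we take $s=\pi_2$, or one of $\beta$, and we take $s=\pi_1$.

Finally, if a set falsifies $\psi$ and satisfies $\Phi_\psi(p,q)$, then $q$ is reachable from $p$.
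This is clear for a variable.
For $\alpha\wedge\beta$ we use one false side, and for $\alpha\vee\beta$ we concatenate the sequences given by both sides.
By Lemma~\ref{lem:gadget}, no false set belongs to $\Q_\psi$.
\end{proof}

\begin{theorem}\label{thm:hard}
If (i) or (ii) fails, then $\Dual(\Gamma)$ is co{\sf NP}-complete.
\end{theorem}

\begin{proof}
Two empty antichains are dual if and only if the formula has no solution.
By Theorem~\ref{thm:csp} we may thus assume that (i) holds.
In particular, the solutions that accompany an input can be computed in polynomial time.

Let $T=\{0,1\}$ be a type for which (ii) fails.
If $0$ and $1$ were both absorbing, with witnesses $f$ and $g$, then $f*g$ would be near-unanimity on $T$.
We will only use visible variables of type $T$, so exchanging the names $0$ and $1$ amounts to reversing the instances.
Hence we may assume that $0$ is not absorbing.
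The restrictions of the polymorphisms to $T$ preserve every family $\Q_\psi$.
We apply Theorem~\ref{thm:post} to these restrictions.
None of them is $x\wedge(y\vee\neg z)$, as this operation maps the members $\{u\},\{v\},\{u\}$ of $\Q_{u\vee v}$ to $\emptyset\notin\Q_{u\vee v}$.
Three cases remain.

\emph{Some restriction is $x\oplus y\oplus z$.}
Then $\Q_{u\vee v\vee w}$ is an affine space that contains the three singletons and not $\emptyset$.
It is therefore the relation $u\oplus v\oplus w=1$.
With constants and hidden variables this relation expresses negation and sums, hence any linear system, in polynomial size.
Lemma~\ref{lem:affine} applies.

\emph{All restrictions are monotone.}
Then the order of $T$ is definable, by Theorem~\ref{thm:galois}.
In the formula for $\Q_\psi$, hide each visible variable $x$ and add a visible variable $\hat x$ with $x\leq\hat x$.
This defines the family of all true sets of $\psi$.
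Every monotone formula is obtained from a read-once one by identifying variables, so Lemma~\ref{lem:monotone} applies.

\emph{Some restriction is $x\vee(y\wedge\neg z)$.}
Given a read-once formula $\psi$, obtain $\psi'$ by replacing each variable $x$ by $x\vee x'$, where $x'$ is a new \emph{partner} of $x$.
Let $\Q=\Q_{\psi'}$.
Then
\begin{equation}\label{eq:closure}
S\cup(S'\setminus S'')\in\Q\qquad\text{for all }S,S',S''\in\Q.
\end{equation}
Every variable $v$ of a read-once formula lies in a minimal true set.
In $\psi'$ this set can be chosen to avoid any given $u\neq v$, by exchanging $u$ with its partner if necessary.
Let $S\in\Q$, let $u$ be a variable, and let $M\in\Q$ contain $u$.
By~\eqref{eq:closure}, $S\cup M=S\cup(M\setminus S)\in\Q$.
Also by~\eqref{eq:closure}, if $S\cup Y\in\Q$ and $S''\in\Q$, then $S\cup(Y\setminus S'')\in\Q$.
Starting from $Y=M$, we remove in this way, for each $v\neq u$, a member that contains $v$ and not $u$.
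We obtain $S\cup\{u\}\in\Q$.
Hence $\Q$ is closed under supersets, and consists of all true sets of $\psi'$.
Hiding the new variables and fixing them to $0$ defines the true sets of $\psi$, and we conclude as in the previous case.
\end{proof}

\section{Convex families of bounded Carath\'eodory number}\label{sec:convex}

In this section we are given $H\subseteq X$, $c\geq1$, and a family $\F\subseteq2^X$ such that $\CC=\F\sd H$ is convex of Carath\'eodory number at most $c$.
Twins and $\phi$ refer to $\CC$, while duality refers to $\F$.
We access $\F$ by \emph{box queries}.
Given $P,Q\subseteq X$, such a query returns a member of
\[
\F[P,Q]=\{S\in\F\mid P\subseteq S\subseteq Q\}
\]
or reports that there is none.
Polynomially many queries suffice to test membership, to compute the twin classes, and to find a minimal member of a box by excluding elements greedily.

Let $\B^+,\B^-$ be antichains of $\F$ such that no $A\in\B^-$ is contained in a set $B\in\B^+$, and let $N\geq\max(2,|X|+|\B^+|+|\B^-|)$.
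The reverse instance satisfies the same hypotheses, with $X\setminus H$ in place of $H$ and with the same family $\CC$.

We show that if there is an uncovered set, then there is one with a short description.
A \emph{piece} is a singleton, or a set $A\setminus\langle x\rangle$ with $A\in\B^-$ and $x\in X$.
The use of frequencies below goes back to~\cite{FK96}, and branching on a known set deprived of one element is in the spirit of~\cite{BM09,Elb22}.
For $P\subseteq X$, let $\B^+(P)=\{B\in\B^+\mid P\subseteq B\}$.
If this family is nonempty, let $M(P)$ be the set of elements that lie in more than half of its members.

Put $\eps=1/(3c)$.
A \emph{run} in a set $S$ is a possibly empty sequence of pieces $P_1,\dots,P_t\subseteq S$ such that
\[
|\B^+(P_1\cup\dots\cup P_i)|<(1-\eps)\,|\B^+(P_1\cup\dots\cup P_{i-1})|\qquad\text{for all }i\in[t].
\]
It is \emph{maximal} if no piece can be appended.
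If $t\geq1$, the last family on the right is nonempty, so $1\leq e^{-\eps(t-1)}N$ and $t\leq 1+3c\ln N$.
We call a set \emph{short} if it is a union of at most $1+3c\ln N$ pieces.
There are at most $N^2$ pieces, hence $N^{O(c\log N)}$ short sets.

In the next two lemmas, $S_0$ is an uncovered set chosen so that $C_0=S_0\sd H$ is minimal by inclusion.

\begin{lemma}\label{lem:trace}
If $S\supseteq S_0$ is uncovered, then $C_0\subseteq S\sd H$ and $S\cap H=S_0\cap H$.
\end{lemma}

\begin{proof}
Let $S'=(S_0\setminus H)\cup(S\cap H)$.
Then $S'\sd H=C_0\cap(S\sd H)$ belongs to $\CC$, so $S'\in\F$.
As $S'$ lies between two uncovered sets, it is uncovered.
The minimality of $C_0$ gives $S'=S_0$, and both claims follow.
\end{proof}

\begin{lemma}\label{lem:majority}
Let $S\supseteq S_0$ be uncovered, let $P$ be the union of a maximal run in $S$, and suppose that $\B^+(P)\neq\emptyset$.
Then $S\cap H=M(P)\cap H$.
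If moreover $S$ is a maximal uncovered set, then $S=M(P)$.
\end{lemma}

\begin{proof}
Let $d(x)$ be the fraction of the sets $B\in\B^+(P)$ with $x\in B\sd S$.
Since $B\sd S$ is the symmetric difference of two members of $\CC$, the function $d$ is constant on twin classes.
We first show that
\begin{equation}\label{eq:local}
d(x)\leq\eps\quad\text{if $\langle x\rangle$ meets $S$, or if $S\cup\langle x\rangle$ contains a member of $\B^-$.}
\end{equation}
If $x'\in\langle x\rangle\cap S$, then appending the piece $\{x'\}$ removes a fraction $d(x)$ of $\B^+(P)$.
As the run is maximal, $d(x)\leq\eps$.
Suppose now that $\langle x\rangle\cap S=\emptyset$ and that $A\subseteq S\cup\langle x\rangle$ for some $A\in\B^-$.
A set $B$ counted by $d(x)$ contains $\langle x\rangle$ and not $A$, so it does not contain the piece $A\setminus\langle x\rangle\subseteq S$.
Again $d(x)\leq\eps$.

Let $C=S\sd H$, and let $E$ be the set of all $e\in C_0$ with $C_0\setminus\langle e\rangle\in\CC$.
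We have $\phi(E)=C_0$.
Otherwise, convexity gives a chain from $\phi(E)$ to $C_0$ that adds one twin class at a time, and the last class lies in $E\setminus\phi(E)$, which is absurd.
By Lemma~\ref{lem:trace}, $C=C_0\cup(S\setminus H)$.
Hence $C=\phi(G)$ for $G=E\cup(S\setminus H)$.

We claim that $d(g)\leq\eps$ for all $g\in G$.
By~\eqref{eq:local} we may assume that $\langle g\rangle\cap S=\emptyset$, so that $g\in E$.
Then $S_0\cup\langle g\rangle=(C_0\setminus\langle g\rangle)\sd H$ belongs to $\F$, and is not uncovered by the minimality of $C_0$.
It is not in ${\downarrow}\B^+$, as it contains $S_0$.
So it contains a member of $\B^-$, and~\eqref{eq:local} proves the claim.

Let $x\in C$.
Then $x\in\phi(G')$ for some $G'\subseteq G$ with $|G'|\leq c$.
If $B\in\B^+(P)$ agrees with $S$ on $G'$, then the member $B\sd H$ of $\CC$ contains $G'$, hence $x$, and $B$ agrees with $S$ on $x$.
Thus $d(x)\leq c\eps=1/3$ on $C$.
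By~\eqref{eq:local} the same bound holds on $S$.
Since $C\cup S=H\cup S$, the sets $S$ and $M(P)$ agree on $H\cup S$.
This proves the first statement.

Suppose now that $S$ is a maximal uncovered set, and that $d(y)>c\eps$ for some $y\notin H\cup S$.
Then $y\notin C$, and a fraction $d(y)$ of the sets $B\sd H$, $B\in\B^+(P)$, contain~$y$.
Each element of $G$ is missing from a fraction at most $\eps$ of all these sets $B\sd H$.
So every subset of $G\cup\{y\}$ of size at most $c$ lies in one of them, and $G\cup\{y\}$ is consistent.
By convexity there is $z\in\phi(G\cup\{y\})\setminus C$ with $C\cup\langle z\rangle\in\CC$.
Choose $G'\subseteq G\cup\{y\}$ with $|G'|\leq c$ and $z\in\phi(G')$.
It contains $y$, since $z\notin C$.
Therefore
\[
d(z)\geq d(y)-(c-1)\eps>\eps .
\]
By~\eqref{eq:local}, $\langle z\rangle$ is disjoint from $S$.
Then $S\cup\langle z\rangle=(C\cup\langle z\rangle)\sd H$ is a member of $\F$ that strictly contains $S$.
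By the maximality of $S$ it contains a member of $\B^-$, contradicting~\eqref{eq:local}.
Hence $d\leq1/3$ on all of $X$, and $S=M(P)$.
\end{proof}

These lemmas lead to Algorithm~\ref{algo:main}.
There, to \emph{test} a set means to return it if it is an uncovered member of the family (after complementing it, in the reverse instance).
Empty boxes are skipped.

\begin{algorithm}[t]
\For{the given instance, and then its reverse}{
\For{all short sets $P,P'$ of this instance and all short sets $Q$ of the other one}{
test any member of $\F[P,\,X\setminus Q]$\;\label{line:a}
\If{$\B^+(P)\neq\emptyset$}{
test $M(P)$\;\label{line:b}
test any minimal member of $\F[P'\cup(M(P)\cap H),\ M(P)\cup(X\setminus H)]$\;\label{line:c}
}
}
}
\Return ``dual''\;
\caption{Finding an uncovered set. The symbols $\F$, $H$, $\B^+$ and $M$ refer to the instance being processed.}\label{algo:main}
\end{algorithm}

\begin{lemma}\label{lem:correct}
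If there is an uncovered set, then Algorithm~\ref{algo:main} returns one.
\end{lemma}

\begin{proof}
Choose $S_0$ as above.
As reversal leaves $\CC$ unchanged, $X\setminus S_0$ has the same minimality property in the reverse instance.
Let $P$ be the union of a maximal run in $S_0$, and $Q$ that of a maximal run in $X\setminus S_0$ for the reverse instance.

Suppose first that both runs end with an empty family.
Then no member of $\B^+$ contains $P$, and every member of $\B^-$ meets $Q$.
All members of $\F[P,X\setminus Q]$ are thus uncovered.
This box contains $S_0$, so Line~\ref{line:a} succeeds.

Otherwise we may assume, up to reversal, that $\B^+(P)\neq\emptyset$.
Let $S_1\supseteq S_0$ be a maximal uncovered set.
By Lemmas~\ref{lem:trace} and~\ref{lem:majority},
\[
S_1\cap H=S_0\cap H=M(P)\cap H.
\]
Let $P'$ be the union of a maximal run in $S_1$.
If $\B^+(P')\neq\emptyset$, then $S_1=M(P')$ by Lemma~\ref{lem:majority}, and Line~\ref{line:b} succeeds with $P'$ in place of $P$.

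If $\B^+(P')=\emptyset$, consider the box of Line~\ref{line:c}.
It contains $S_1$.
Its members all have the same intersection with $H$, so it is closed under intersection, as $\CC$ is.
Its only minimal member $S_2$ therefore satisfies $P'\subseteq S_2\subseteq S_1$.
The first inclusion gives $S_2\notin{\downarrow}\B^+$ and the second gives $S_2\notin{\uparrow}\B^-$.
\end{proof}

\begin{theorem}\label{thm:algo}
Suppose that $H$ and $c\geq1$ are given, and that $\F\sd H$ is convex of Carath\'eodory number at most $c$.
Then \Dual{} and \DualEnum{} in $\F$ can be solved with $N^{O(c\log N)}$ operations and box queries.
\end{theorem}

\begin{proof}
For \Dual{}, we check that no member of $\B^-$ is contained in one of $\B^+$, and run Algorithm~\ref{algo:main}.
It examines $N^{O(c\log N)}$ triples, each at polynomial cost.

For \DualEnum{}, we start with $\B^-=\emptyset$.
While the algorithm returns an uncovered set $S$, we shrink $S$ to a minimal member of $\F\setminus{\downarrow}\B^+$ and add the result to $\B^-$.
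It is new, since $S$ was uncovered.
When no uncovered set is left, $\B^-$ is the dual antichain.

To shrink $S$, we remove twin classes contained in it, one at a time, as long as the set stays in $\F\setminus{\downarrow}\B^+$.
This process cannot stop early.
Indeed, let $S'\subsetneq S$ be in $\F\setminus{\downarrow}\B^+$, and put $C=S\sd H$ and $C'=S'\sd H$.
By convexity, one can go within $\CC$ from $C$ down to $C\cap C'$ and then up to $C'$, changing one twin class at a time.
The first class $\langle x\rangle$ that changes lies in $C\sd C'=S\setminus S'$.
So $S\setminus\langle x\rangle$ belongs to $\F$, and it is not in ${\downarrow}\B^+$ as it contains $S'$.
\end{proof}

In a convex geometry we take $H=\emptyset$, and answer a box query by testing whether $\phi(P)\subseteq Q$.
Theorem~\ref{thm:convex} follows.

\section{Languages with near-unanimity}\label{sec:nu}

We now show that condition (ii) yields the structure required by Theorem~\ref{thm:algo}.
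Call a nonempty family $\F\subseteq 2^X$ \emph{$k$-unanimous} if there are $k$-ary near-unanimity operations $f_x$ on $\{0,1\}$, one for each $x\in X$, with the following property: applying $f_x$ in each coordinate $x$ to the characteristic vectors of $k$ members of $\F$ gives a member of $\F$.

A \emph{literal} is a condition $x\in S$ or $x\notin S$, written $x$ or $\neg x$.
A \emph{prime clause} of $\F$ is a disjunction of literals on distinct elements that holds in all members of $\F$, and is minimal with this property.
A set belongs to $\F$ if and only if it satisfies all prime clauses.
Passing to $\F\sd H$ only exchanges the literals $x$ and $\neg x$ for $x\in H$, and preserves $k$-unanimity.

The bound on the length in the next lemma is the classical one of Baker and Pixley~\cite{BP75}.
The weights play a role similar to those in the complexity index of~\cite{BCHS94}.

\begin{lemma}\label{lem:weights}
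Let $\F$ be $k$-unanimous.
Its prime clauses have fewer than $k$ literals.
Moreover, there are weights $\rho(x)=-\rho(\neg x)$, depending only on $f_x$, such that any two distinct literals $\ell,\ell'$ of a prime clause satisfy $\rho(\ell)+\rho(\ell')\geq0$.
The inequality is strict if the clause has at least three literals.
\end{lemma}

\begin{proof}
For a literal $\ell$ on $x$, let $W(\ell)$ be the family of the sets $I\subseteq[k]$ such that the value of $f_x$ satisfies $\ell$ when exactly the arguments indexed by $I$ do.
It contains $[k]$ and no set of size at most one.
Also, $I\in W(\neg\ell)$ if and only if $[k]\setminus I\notin W(\ell)$.
So $\rho(\ell)=|W(\ell)|-2^{k-1}$ satisfies $\rho(\neg\ell)=-\rho(\ell)$.

Let $\ell_1\vee\dots\vee\ell_r$ be a prime clause.
By minimality, for each $i$ some $S_i\in\F$ satisfies $\ell_i$ and no other literal of the clause.
Let $I_1,\dots,I_r$ partition $[k]$, with empty parts allowed, and apply the operations with $S_i$ in the positions of $I_i$.
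The result satisfies the clause, so
\begin{equation}\label{eq:partition}
I_i\in W(\ell_i)\quad\text{for some }i.
\end{equation}
If $r\geq k$, parts of size at most one contradict~\eqref{eq:partition}.
So $r<k$.

Let $r\geq2$ and $I\in W(\neg\ell_1)$.
With $I_1=[k]\setminus I$ and $I_2=I$, \eqref{eq:partition} gives $I\in W(\ell_2)$.
Hence $W(\neg\ell_1)\subseteq W(\ell_2)$ and $\rho(\ell_1)+\rho(\ell_2)\geq0$.
If $r\geq3$, take $I$ minimal in $W(\neg\ell_1)$ and $j\in I$.
With $I_1=[k]\setminus I$, $I_2=I\setminus\{j\}$ and $I_3=\{j\}$, we get $I\setminus\{j\}\in W(\ell_2)$.
This set is not in $W(\neg\ell_1)$, so the inclusion is strict.
\end{proof}

\begin{lemma}\label{lem:horn}
Let $\F$ be $k$-unanimous, let $S^*\in\F$, and put
\[
H=\{x\in X\mid\rho(x)>0\}\cup\{x\in S^*\mid\rho(x)=0\}.
\]
Then $\F\sd H$ is closed under intersection.
\end{lemma}

\begin{proof}
The literals that become positive in $\F\sd H$ are $\neg x$ for $x\in H$, and $x$ for $x\notin H$.
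Each has negative weight, or has weight zero and is false in $S^*$.
Suppose that a prime clause contains two of them.
By Lemma~\ref{lem:weights}, both have weight zero and the clause has no other literal.
It is then false in $S^*$, a contradiction.
So each prime clause of $\F\sd H$ has at most one positive literal, and such clauses are preserved by intersection.
\end{proof}

\begin{lemma}\label{lem:convex}
A $k$-unanimous family $\CC$ that is closed under intersection is convex, and has Carath\'eodory number at most $k-1$.
\end{lemma}

\begin{proof}
That $G$ is inconsistent, or that $z\in\phi(G)\setminus G$, is expressed by a clause that holds in $\CC$.
This clause contains a prime one, so Lemma~\ref{lem:weights} bounds the Carath\'eodory number.

Let $\rho$ be the weights for $\CC$, and let $C\subsetneq C'$ be in $\CC$.
Choose $z\in C'\setminus C$ with $\rho(z)$ maximum and, subject to this, with $\phi(\{z\})$ minimal.
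Let $u\neq z$ belong to $\phi(\{z\})\setminus C$, which is a subset of $C'\setminus C$.
The clause $\neg z\vee u$ holds in $\CC$, and it is prime since $z\in C'$ and $u\notin C$.
So $\rho(u)\geq\rho(z)$.
The choice of $z$ gives $\rho(u)=\rho(z)$, and then $\phi(\{u\})=\phi(\{z\})$.
Therefore $\phi(\{z\})\setminus C=\langle z\rangle$, and $\rho$ is constant on this class.

Suppose that $C\cup\langle z\rangle$ violates a prime clause.
As $C'$ satisfies this clause, it has a positive literal $u\in C'\setminus(C\cup\langle z\rangle)$.
As $C$ satisfies it, it has a literal $\neg z'$ with $z'\in\langle z\rangle$.
If there is no other literal, then $u\in\phi(\{z\})\setminus C=\langle z\rangle$, a contradiction.
Otherwise $\rho(u)>\rho(z')=\rho(z)$, contradicting the choice of $z$.
Hence $C\cup\langle z\rangle\in\CC$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The negative part is Theorem~\ref{thm:hard}.
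Suppose that (i) and (ii) hold.
Polymorphisms are idempotent and preserve the types.
So if one of two polymorphisms $f,g$ is near-unanimity on a type, then so is $f*g$.
Thus a single polymorphism, whose arity $k$ depends only on $\Gamma$, is near-unanimity on every type.

Let $\Phi$ be a $\Gamma$-formula.
A box query to $\F(\Phi)$ amounts to solving $\Phi$ with some constants added, which takes polynomial time by Theorem~\ref{thm:csp}.
If $\F(\Phi)$ is empty, both problems are trivial.
Otherwise it is $k$-unanimous, since a polymorphism maps $k$ solutions to a solution.
The weight of a variable depends only on its type, so one member of $\F(\Phi)$ gives the set $H$ of Lemma~\ref{lem:horn}.
By Lemma~\ref{lem:convex}, Theorem~\ref{thm:algo} applies with $c=k-1$.
\end{proof}

\section{Implicational bases following a template}\label{sec:template}

We return to lattices of closed sets, where no element is hidden, and prove Theorem~\ref{thm:template} in two lemmas.
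The reduction is a variant of those of Kavvadias, Sideri and Stavropoulos~\cite{KSS00} and of Defrain and Nourine~\cite{DN20}, in which the clauses are checked along a chain.
We claim no novelty for the chain itself.
What we need is that any cycle with a thick arc can simulate it.

\begin{lemma}
If a directed cycle or loop of the graph of a template contains a thick arc, then \Dual{} is co{\sf NP}-complete for the acyclic bases that follow the template.
\end{lemma}

\begin{proof}
Membership in co{\sf NP} is as in Section~\ref{sec:prelim}.
Let $t_0,t_1,\dots,t_l=t_0$ be the cycle, with a thick first arc.
The rule of this arc has a second position in its premise, say of type $s$.
Given elements $y,y'$ of type $t_0$ and $u$ of type $s$, the \emph{switch} $(y,u,y')$ consists of new \emph{inner} elements $g_1,\dots,g_{l-1}$ of types $t_1,\dots,t_{l-1}$ and of the implications
\[
yu\rightarrow g_1,\qquad g_1\rightarrow g_2,\qquad\dots,\qquad g_{l-1}\rightarrow g_l,\qquad\text{where } g_l=y'.
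\]
Each premise is completed with new \emph{filler} elements so as to match its rule.
We say that the switch \emph{enters} $y'$.

Let $\chi$ be a CNF with literals $u_1,\bar u_1,\dots,u_n,\bar u_n$ and clauses $K_1,\dots,K_m$, $m\geq1$.
We take the literals as elements of type $s$, add elements $o,w_1,\dots,w_n,y_0,\dots,y_m$ of type $t_0$, and create the switches
\[
(o,u_i,w_i),\ (w_i,\bar u_i,y_0)\ \text{ for } i\in[n],\qquad (y_{j-1},u,y_j)\ \text{ for } j\in[m],\ u\in K_j .
\]
The resulting base $(X,\Sigma)$ is acyclic and follows the template.
Let $O$ consist of $o$ and all fillers.
For $j\in[m]$, let $Y_j$ consist of $y_j,\dots,y_m$ and of the inner elements of the switches that enter them.
Put $\B^-=\{O\cup\{y_m\}\}$, and let $\B^+$ consist of the maximal sets among
\[
X\setminus\{e\}\ \text{ for } e\in O,\qquad B_j=X\setminus(K_j\cup Y_j)\ \text{ for } j\in[m].
\]
All these sets are closed.
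Indeed, every premise contains a literal or an inner element; no literal and no element of $O$ is a conclusion; and an implication with conclusion in $Y_j$ has a premise that meets $K_j\cup Y_j$.
No member of $\B^+$ contains $O\cup\{y_m\}$.

Let $S$ be uncovered.
Then $O\subseteq S$, and so $y_m\notin S$.
Suppose that $y_j,\dots,y_m\notin S$ for some $j\in[m]$.
Together with $O$, an inner element implies the element that its switch enters, so $S\cap Y_j=\emptyset$.
As $S\not\subseteq B_j$, it contains a literal of $K_j$, and then $y_{j-1}\notin S$.
By descending induction, $S$ meets every clause and $y_0\notin S$.
The latter implies that $S$ contains no pair $u_i,\bar u_i$.
So $\chi$ is satisfiable.

Conversely, let $L$ be the set of true literals of a satisfying assignment.
The closure of $O\cup L$ only adds, for each $u_i\in L$, the element $w_i$ and the inner elements of $(o,u_i,w_i)$.
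It contains $O$, meets every clause and avoids $y_m$, so it is uncovered.
\end{proof}

\begin{lemma}
If no directed cycle or loop of the graph of a template contains a thick arc, then there is $k$ such that $\CC_\Sigma$ is $k$-unanimous for all bases $(X,\Sigma)$ that follow the template.
\end{lemma}

\begin{proof}
Let $h(t)$ be the largest number of thick arcs on a walk that ends at $t$.
It is finite, as no walk uses a thick arc twice.
Let $d\geq1$ bound the size of the premises of the rules, and put $k=2+\max_t d^{h(t)}$.
For an element $x$ of type $t$, let $f_x$ return $1$ if and only if at most $d^{h(t)}$ of its $k$ arguments are $0$.
This is a near-unanimity operation.

Take $k$ closed sets, and an implication with rule $t_1\cdots t_r\rightarrow t$ whose premise lies in their image under these operations.
A closed set that misses the conclusion misses an element of the premise.
So at most $\sum_i d^{h(t_i)}$ of the $k$ sets miss the conclusion.
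This sum is at most $d^{h(t)}$, since $h(t_1)\leq h(t)$ if $r=1$, and $h(t_i)\leq h(t)-1$ for all $i$ if $r\geq2$.
Hence the image contains the conclusion, and is closed.
\end{proof}

In this case Lemma~\ref{lem:convex} shows that Theorem~\ref{thm:algo} applies to $\CC_\Sigma$ with $H=\emptyset$ and $c=k-1$.
The types of the elements need not be known.
This completes the proof of Theorem~\ref{thm:template}.

\section{Conclusion and future work}\label{sec:concl}

We classified dualization for all finite constraint languages with constants, when the visible variables are two-valued and hidden variables are allowed, and for all templates of implicational bases.
In both settings, every tractable case is solved by the same algorithm for convex families of bounded Carath\'eodory number.

We leave three questions.
The first is to classify all languages when no variable may be hidden.
Our algorithm still applies, but more languages become tractable.
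An example is the relation $\{(x,y,z,\neg x,\neg y,\neg z)\mid x\oplus y\oplus z=1\}$, whose posets are disjoint unions of Boolean lattices.
The second is to let the visible variables range over larger finite posets, as in the products studied in~\cite{Elb09}.
The third concerns the exponent.
We do not know whether $O(\log N)$ can be lowered to $o(\log N)$ in Theorem~\ref{thm:main}, nor whether its tractable cases reduce to hypergraph dualization in polynomial time.

\end{document}
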